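\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\Os}{O^{*}}
\newcommand{\cTheta}{\overline{\Theta}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Geometry and Complexity of Maximum Likelihood Estimation\\ in Multivariate Probit Models with Unknown Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the latent correlation matrix of a multivariate probit model is known, one linear program decides whether the maximum likelihood estimate (MLE) exists, and an existing estimate is unique. In applications the matrix is estimated. We study this case for ordinal probit models with response-specific coefficients, full-rank designs, and an unrestricted positive definite correlation matrix. A sample and all of its enlargements have an MLE if and only if its structure vectors have overlap and its latent rectangles admit no hyperplane transversal. For $d$ responses, the new condition is checked by $2^{d-1}$ linear programs. Existence for a single sample is a harder question. It depends on the sizes of the counts, and when $d$ is part of the input it is both NP-hard and coNP-hard, even without covariates and with a bounded number of categories. Uniqueness fails as well. Up to an affine transformation, every continuous function on $[-1,1]$ is uniformly approximated by the profile log-likelihood of the correlation in a bivariate binary probit regression, and by that of a residual correlation in a four-way contingency table. In particular, the full-information MLE of a polychoric correlation matrix need not be unique, and its existence cannot be decided in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
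\end{abstract}

\section{Introduction}

A multivariate probit fit can fail although every marginal regression is well behaved. The coefficients remain moderate while the estimated correlation matrix drifts toward singularity, or different starting values return different correlations. The model is a standard tool for dependent binary outcomes \citep{AshfordSowden1970}, and without covariates it defines the polychoric correlations of psychometrics \citep{Olsson1979,PoonLee1987}. An analyst would like to know from the data whether the MLE exists and whether it is unique.

For a known latent distribution this question has a complete answer. Extending the separation theory of \citet{Silvapulle1981} and \citet{AlbertAnderson1984}, \citet{SHR2026a} consider models in which each outcome is a latent polyhedron whose faces move linearly with the parameter. The linear maps that move the observed faces are the \emph{structure vectors}. For probit models with a fixed covariance matrix, they show that the MLE exists exactly when these vectors have overlap, that it is then unique on the estimable span, and that a linear program checks overlap. Later papers provide software \citep{RSH2026} and treat reference-ratio models \citep{SHR2026b}.

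Much less is known when the dependence is estimated. \citet{LesaffreKaufmann1992} gave existence conditions for the association parameters of the binary model and left their uniqueness open. \citet{SilvapulleBurridge1986} treated one grouped response with unknown scale, where a reparameterization restores concavity. Concavity is known to fail for the bivariate probit \citep{FreedmanSekhon2010}, and several modes have been found in bivariate normal models with missing data \citep{Murray1977} or sample selection \citep{Olsen1982}. These results leave open whether overlap has a counterpart for estimated correlation, and whether completely observed contingency tables are free of such difficulties.

Our first result identifies the counterpart. For known correlation, overlap guarantees that the MLE exists whatever further observations arrive. For unknown correlation, a sample gives this guarantee if and only if it has overlap and no \emph{transversal}, that is, no choice of coefficients lets one hyperplane through the origin cut all observed latent rectangles. Transversals are again a separation phenomenon. The vectors that matter are attached to the vertices of the rectangles, and each is the sum of the structure vectors of the faces meeting there.

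Our second result shows that nothing of the concave theory survives in the correlation parameters. The profile log-likelihood of a single correlation can approximate any continuous function. This happens for two binary responses with covariates, and for a residual correlation among four ordinal responses without covariates. In both settings the MLE can exist without being unique.

Our third and main result concerns samples that have a transversal. Deciding whether the MLE exists is NP-hard and coNP-hard for contingency tables with a growing number of variables and a bounded number of categories. Unless $\mathrm{P}=\mathrm{NP}$, no efficiently constructed linear program can therefore decide existence. Unless $\mathrm{NP}=\mathrm{coNP}$, neither existence nor nonexistence even has short certificates such as a separating direction. The results for tables rest on one construction, which makes the log-likelihood of a table follow a prescribed function of a correlation matrix.

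Section~\ref{sec:framework} introduces the model and its transversals. Section~\ref{sec:existence} proves the existence criterion. Section~\ref{sec:tables} constructs tables with prescribed likelihoods, which Sections~\ref{sec:uniqueness} and~\ref{sec:hardness} apply to uniqueness and to detection. Each statement is followed by its proof.

\section{Latent Rectangles and Transversals}
\label{sec:framework}

\subsection{Likelihood and Parameter Space}

Write $[d]=\{1,\ldots,d\}$. Let $\phi$ and $\Phi$ be the standard normal density and CDF, and let $\phi_2(\cdot,\cdot;\rho)$ and $\Phi_2(\cdot,\cdot;\rho)$ be their bivariate versions with correlation $\rho$.

There are $d\geq2$ responses, and response $r$ has $m_r\geq2$ ordered categories. At design point $i\in[n]$ it falls in category $k$ when
\[
\tau_{ir,k-1}<U_r\leq\tau_{irk},\qquad
\tau_{irk}=\alpha_{rk}-x_{ir}'\theta_r,\qquad U\sim N_d(0,R),
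\]
where $-\infty=\alpha_{r0}<\alpha_{r1}<\cdots<\alpha_{rm_r}=\infty$. The finite cutpoints and the slopes form the vector $\beta\in\R^p$. We assume throughout that every design point carries an observation and that, for each $r$, the matrix with rows $(1,x_{ir}')$ has full column rank. A \emph{table} is a sample with one design point and no covariates.

The parameter space $\Theta$ consists of all $\vartheta=(\beta,R)$ with strictly ordered cutpoints and a positive definite correlation matrix $R$. Its closure $\cTheta$ allows tied cutpoints and singular $R$. A \emph{cell} $c$ is a design point together with a response pattern. It has a latent rectangle $\mathcal{C}_c(\beta)$, a probability $\pi_c(\vartheta)=\P(U\in\mathcal{C}_c(\beta))$, and an integer count $y_c\geq0$. The cell is \emph{observed} if $y_c>0$. An MLE is a maximizer over $\Theta$ of
\[
\ell(\vartheta)=\sum_{c:\,y_c>0}y_c\log\pi_c(\vartheta).
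\]

Every finite face of $\mathcal{C}_c(\beta)$ is given by an inequality $e\,u_r\leq(b_{cr}^{e})'\beta$, with $e=1$ for an upper face and $e=-1$ for a lower face. The vectors $b_{cr}^{e}$ of the observed cells form the pooled structure set $\mathcal{S}$. It has \emph{overlap} if every nonzero vector in its span has a negative inner product with some member of $\mathcal{S}$.

We use three facts from \citet[Theorem~1, Lemma~2, and Section~3.3]{SHR2026a}. For fixed positive definite $R$, a maximizer of $\ell(\cdot,R)$ exists only if $\mathcal{S}$ has overlap. Overlap implies that every category of every response is observed. It also implies that $\min_{b\in\mathcal{S}}b'\beta\leq-\kappa\|\beta\|$ on the span of $\mathcal{S}$, for some $\kappa>0$.

We also use the identity of \citet{Plackett1954}. On $\Theta$,
\begin{equation}
\label{eq:plackett}
\frac{\partial\pi_c}{\partial R_{rr'}}
=\sum ee'\,\phi_2(\tau,\tau';R_{rr'})\,
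\P\bigl(U\in\overline{\mathcal{C}_c}\mid U_r=\tau,\ U_{r'}=\tau'\bigr).
\end{equation}
The sum runs over the finite endpoints $\tau$ and $\tau'$ of sides $r$ and $r'$ of the rectangle, with their signs $e$ and $e'$. The derivative with respect to an endpoint $\tau$ of side $r$ is $e\,\phi(\tau)\,\P(U\in\overline{\mathcal{C}_c}\mid U_r=\tau)$.

\begin{lemma}
\label{lem:compact}
Under overlap, $\mathcal{S}$ spans $\R^p$, and every set $\{\vartheta\in\cTheta:\ell(\vartheta)\geq a\}$ with $a\in\R$ is compact and contains only strictly ordered cutpoints. Thus $\ell$ attains its maximum on $\cTheta$, and the MLEs are exactly the maximizers on $\cTheta$ with nonsingular $R$.
\end{lemma}

\begin{proof}
Consider a direction orthogonal to $\mathcal{S}$. Since all categories are observed, it moves all cutpoints of response $r$ by a common amount, and it moves every $x_{ir}'\theta_r$ by that amount too. The rank assumption makes the direction zero.

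Each $U_r$ is standard normal on all of $\cTheta$. Boundaries of rectangles are therefore null sets, and every $\pi_c$ is continuous on $\cTheta$. Bounding a rectangle by one of its faces gives $\exp\ell(\beta,R)\leq\Phi(-\kappa\|\beta\|)$ for every $R$, which proves compactness. Tied cutpoints give probability zero to an observed category. The last claim follows because $\Theta$ is dense in $\cTheta$.
\end{proof}

\subsection{Transversals and Vertex Vectors}

\begin{definition}[Transversal]
A sample has a \emph{transversal} if there are $\beta$ with strictly ordered cutpoints and $a\in\R^d\setminus\{0\}$ such that the hyperplane $a^{\perp}$ meets the interior of $\mathcal{C}_c(\beta)$ for every observed cell $c$.
\end{definition}

Let $s\in\{-1,1\}^d$. A cell has a \emph{vertex in direction $s$} if its face with sign $s_r$ is finite for every $r$. The corresponding \emph{vertex vector} is $\sum_rb_{cr}^{s_r}$. Let $\mathcal{V}_s$ consist of the vertex vectors of the observed cells in directions $s$ and $-s$, together with the vectors that represent the differences $\alpha_{r,k+1}-\alpha_{rk}$ of finite cutpoints. We call $\mathcal{V}_s$ \emph{completely separated} if some $\beta$ satisfies $v'\beta>0$ for all $v\in\mathcal{V}_s$. This includes the case in which $\mathcal{V}_s$ is empty.

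\begin{lemma}
\label{lem:vertex}
The following are equivalent:
\begin{enumerate}[(a)]
\item The sample has a transversal.
\item It has a transversal whose normal vector lies in $\{-1,1\}^d$.
\item Some $\mathcal{V}_s$ is completely separated.
\end{enumerate}
\end{lemma}

\begin{proof}
Meeting finitely many open sets is an open condition on $a$, so in (a) we may assume that all $a_r\neq0$. Multiplying the cutpoints and slopes of response $r$ by $|a_r|$ stretches the $r$th side of every rectangle by $|a_r|$. The hyperplane with normal $s=\operatorname{sign}(a)$ meets the interiors of the new rectangles. Hence (a) and (b) are equivalent.

The supremum of $s'u$ over $\mathcal{C}_c(\beta)$ equals $(\sum_rb_{cr}^{s_r})'\beta$ if $c$ has a vertex in direction $s$, and it is infinite otherwise. The hyperplane $s^\perp$ meets the interior exactly when the suprema of $s'u$ and $-s'u$ are both positive. Hence (b) and (c) are equivalent.
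\end{proof}

Since $\mathcal{V}_s=\mathcal{V}_{-s}$, condition (c) amounts to $2^{d-1}$ linear feasibility problems.

\section{Existence of Maximum Likelihood Estimates}
\label{sec:existence}

\subsection{Existence without Transversals}

An \emph{enlargement} of a sample is obtained by adding finitely many observations, possibly none, at old or new design points.

\begin{theorem}
\label{thm:criterion}
For the model of Section~\ref{sec:framework}, the following are equivalent:
\begin{enumerate}[(a)]
\item The sample has overlap and no transversal.
\item Every enlargement of the sample has an MLE.
\item Every enlargement that uses only the original design points has an MLE.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Since $\mathcal{S}$ spans $\R^p$, both conditions pass to every enlargement. Let $(\beta,R)$ maximize the enlarged likelihood on $\cTheta$. If $Ra=0$ with $a\neq0$, then $U\in a^\perp$ almost surely. The interior of each observed rectangle has positive probability and so meets $a^\perp$, which gives a transversal. Hence $R$ is nonsingular, and Lemma~\ref{lem:compact} gives (b). Clearly (b) implies (c).

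Assume (c). An MLE $(\beta,R)$ maximizes $\ell(\cdot,R)$, so overlap holds. Suppose that there is a transversal $(\beta_0,s)$ with $s\in\{-1,1\}^d$. After a small common shift of the cutpoints of the first response, $s^\perp$ contains no vertex of any cell, observed or not. Put
\[
R_0=\frac{dI-ss'}{d-1},\qquad\vartheta_0=(\beta_0,R_0).
\]
The law $N_d(0,R_0)$ has support $s^\perp$. Thus $\mathcal{P}=\{c:\pi_c(\vartheta_0)>0\}$ consists of the cells whose interior meets $s^\perp$, and it contains all observed cells.

We will choose rational weights $y^\varepsilon_c$ that vanish outside $\mathcal{P}$ and tend to $\pi_c(\vartheta_0)$ as $\varepsilon\downarrow0$. For small $\varepsilon$, a large integer multiple of $y^\varepsilon$ is an enlargement of the sample, so it has an MLE $\vartheta_\varepsilon$. For any such choice, $\vartheta_\varepsilon\to\vartheta_0$. Indeed, comparison with $\vartheta_0$ shows that every limit point $\bar\pi$ of $\pi(\vartheta_\varepsilon)$ satisfies
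\[
\sum_{c\in\mathcal{P}}\pi_c(\vartheta_0)\log\bar\pi_c\geq\sum_{c\in\mathcal{P}}\pi_c(\vartheta_0)\log\pi_c(\vartheta_0).
\]
Gibbs' inequality gives $\bar\pi=\pi(\vartheta_0)$. The univariate margins and the rank assumption then give convergence of $\beta$. The bivariate margins give convergence of $R$, because $\Phi_2$ is strictly increasing in the correlation.

\medskip\noindent\emph{The case $d\geq3$.}
Write $\delta=\vartheta-\vartheta_0$ for $\vartheta\in\Theta$. We first show that $\nabla\pi_c(\vartheta)$ has a limit $g_c$ as $\delta\to0$. Any $d-1$ coordinates of $N_d(0,R_0)$ are nondegenerate. The conditional Gaussian laws in Equation~\ref{eq:plackett} and in the endpoint derivatives therefore converge. In the limit, every remaining coordinate has positive variance, except when $d=3$ and two coordinates are fixed. In that case the third is a constant, and it is not a threshold because no vertex lies in $s^\perp$. Hence the conditional probabilities converge. Integration along the segment from $\vartheta_0$ gives
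\begin{equation}
\label{eq:expansion}
\pi_c(\vartheta)=\pi_c(\vartheta_0)+g_c'\delta+o(\|\delta\|).
\end{equation}

If $c\notin\mathcal{P}$, then $|s'u|$ attains its minimum over $\overline{\mathcal{C}_c}$ at a vertex. It is thus bounded away from zero there for all $\beta$ near $\beta_0$. Under each conditional law, $s'U$ has mean and variance $O(\|\delta\|)$, since $Rs=O(\|\delta\|)$. The Gaussian tail bound yields
\begin{equation}
\label{eq:flat}
\nabla\pi_c(\vartheta)=o(\|\delta\|),\qquad c\notin\mathcal{P}.
\end{equation}

The matrix $\mathcal{I}=\sum_{c\in\mathcal{P}}g_cg_c'/\pi_c(\vartheta_0)$ is positive definite. A vector in its kernel is orthogonal to every $g_c$, by Equation~\ref{eq:flat}. It therefore fixes all univariate and bivariate margins to first order. The former force its $\beta$ component to vanish, and the latter force its $R$ component to vanish because $\phi_2>0$.

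Let $h$ be the direction with $\beta$ component zero and $R$ component $R_0-I$. Choose
\[
y^\varepsilon_c=\pi_c(\vartheta_0)+\varepsilon g_c'h+o(\varepsilon),\qquad c\in\mathcal{P}.
\]
Since $\sum_c\nabla\pi_c=0$, the score equation at $\vartheta_\varepsilon=\vartheta_0+\delta$ reads
\[
0=\sum_{c\in\mathcal{P}}\frac{y_c^\varepsilon-\pi_c}{\pi_c}\,\nabla\pi_c-\sum_{c\notin\mathcal{P}}\nabla\pi_c
=\mathcal{I}(\varepsilon h-\delta)+o(\varepsilon+\|\delta\|),
\]
by Equations~\ref{eq:expansion} and~\ref{eq:flat}. Hence $\delta=\varepsilon h+o(\varepsilon)$. The estimated correlation matrix then satisfies $s'R_\varepsilon s=-\varepsilon d+o(\varepsilon)<0$, a contradiction.

\medskip\noindent\emph{The case $d=2$.}
Reversing the second response if necessary, take $s=(1,-1)'$, so that $R_0$ has correlation one. Choose any rational weights as above. At $\vartheta_\varepsilon$ the ratio $q_c=y_c^\varepsilon/\pi_c$ tends to one on $\mathcal{P}$ and is zero elsewhere. By Equation~\ref{eq:plackett}, the score for $\rho=R_{12}$ is
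\[
\sum_{i}\sum_{(\tau,\tau')}\phi_2(\tau,\tau';\rho)\,
\bigl(q_{\mathrm{NE}}+q_{\mathrm{SW}}-q_{\mathrm{NW}}-q_{\mathrm{SE}}\bigr),
\]
where $(\tau,\tau')$ runs over the vertices at design point $i$ and the subscripts name the four cells around the vertex.

Merge the thresholds of the two responses at $\beta_0$ into one ordered list for each design point. If $\tau$ and $\tau'$ are neighbors in this list, the diagonal crosses the NE cell, the SW cell, and exactly one of the other two. The bracket then tends to one. If they are not neighbors, the bracket is bounded, and between them lies a neighboring pair from different responses with a strictly smaller gap. Now
\[
2\pi\sqrt{1-\rho^2}\,\phi_2(\tau,\tau';\rho)
=\exp\Bigl\{-\frac{(\tau-\tau')^2}{2(1-\rho^2)}-\frac{\tau\tau'}{1+\rho}\Bigr\},
\]
so the neighboring pairs dominate as $\rho\to1$. The score is positive for small $\varepsilon$, again a contradiction.
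\end{proof}

The two conditions guard different parts of the boundary. Overlap keeps the coefficients bounded, and the absence of transversals makes the likelihood vanish at every singular correlation matrix. If a transversal is present, further observations along it can push the maximum onto the boundary.

\subsection{Model Consequences}

\noindent\textbf{Multivariate binary responses.}
Let all responses be binary with a common covariate vector $x_i$. Each cell has one vertex, and complementary patterns have their vertices in opposite directions. The expression $\sum_rs_r(\alpha_{r1}-x'\theta_r)$ is an arbitrary affine function of $x$. By Lemma~\ref{lem:vertex}, there is no transversal exactly when, for every response pattern, the convex hull of the covariates observed with that pattern meets the convex hull of those observed with its complement. In particular, all $2^d$ patterns must occur. Without covariates, the conditions of Theorem~\ref{thm:criterion} hold exactly when no cell is empty.

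\medskip\noindent\textbf{Two-way tables.}
Suppose that all margins are positive. A discordant pair of observations excludes the diagonal as a transversal, and a concordant pair excludes the antidiagonal. If either kind of pair is missing, the table has an empty cell and is reproduced exactly at $\rho=1$ or $\rho=-1$. Thus the polychoric MLE exists if and only if both kinds occur. Here the set of observed cells decides existence. Corollary~\ref{cor:counts} shows that this fails for four variables.

\section{Tables with a Prescribed Likelihood}
\label{sec:tables}

\subsection{Elementary Functions}

A single bivariate probit observation can contribute almost a step function of the correlation. Steps in both directions are available, and this gives the following approximation.

\begin{lemma}
\label{lem:steps}
Let $F:[-1,1]\to\R$ be continuous and let $\varepsilon>0$. There are $A>0$, $B\in\R$, and a finite list of rational points $(u,v)$ with signs $(e,e')$, repetitions allowed and all satisfying $eu+e'v>0$, such that
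\[
\Bigl|A\sum\log\Phi_2(eu,e'v;ee'\rho)+B-F(\rho)\Bigr|<\varepsilon,\qquad-1\leq\rho\leq1.
\]
The inequality persists when each probability is averaged over a sufficiently small square centered at $(u,v)$.
\end{lemma}

\begin{proof}
For $\lambda\in(-1,1)$ and $M>0$,
\[
\Phi_2(M,M\lambda;\rho)=\Phi(M\lambda)\{1-\varepsilon_MQ_M(\rho)\},\qquad
\varepsilon_M=\frac{\Phi(-M)}{\Phi(M\lambda)},
\]
where $Q_M(\rho)=\P(U_2\leq M\lambda\mid U_1>M)$. As $M\to\infty$, we have $\varepsilon_M\to0$. An increasing affine transformation of $\log\Phi_2(M,M\lambda;\rho)$ therefore equals $-Q_M(\rho)+o(1)$ uniformly in $\rho$.

Given $U_1>M$, the ratio $U_2/M$ tends to $\rho$ in probability. Hence $Q_M(\rho)$ tends to one for $\rho<\lambda$ and to zero for $\rho>\lambda$. The convergence is uniform away from $\lambda$, since $Q_M$ is monotone. This is an upward step at $\lambda$. Taking $e'=-1$ and $v=-M\lambda$ replaces $\rho$ by $-\rho$ and gives a downward step at $-\lambda$.

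Approximate $F$ within $\varepsilon/4$ by a step function whose jumps have distinct rational locations and rational sizes below $\varepsilon/4$. Replace each jump by the corresponding term, with a large integer $M$. The transitions take place in disjoint neighborhoods, so the total error is below $\varepsilon$. Approximating the positive coefficients by rationals and clearing denominators gives the list. Since $eu+e'v>0$, each probability is jointly continuous and bounded away from zero for $\rho\in[-1,1]$ near its point $(u,v)$. This proves the last claim.
\end{proof}

A \emph{grid} is a set of rationals $g_0<\cdots<g_K$, symmetric about zero, with $K$ odd. Its \emph{intervals} are $(g_{m-1},g_m]$ for $m\in[K]$. A \emph{type} $T=(I,e,I',e')$ consists of two intervals and two signs. Put
\begin{equation}
\label{eq:Lambda}
\Lambda_T(\rho)=\int_I\int_{I'}\Phi_2(eu,e'v;ee'\rho)\,dv\,du,
\qquad\text{so that}\qquad
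\Lambda_T'(\rho)=ee'\,\P_\rho(U_1\in I,\ U_2\in I').
\end{equation}
An \emph{elementary function} is a sum $f=\sum_Tw_T\log\Lambda_T$ with nonnegative integer weights, taken over types for which $\Lambda_T>0$ on $[-1,1]$.

By Lemma~\ref{lem:steps}, elementary functions approximate every continuous function up to increasing affine transformations. It suffices to use the grid formed by the endpoints of short intervals centered at the points $\pm u$, $\pm v$, and $0$. Replacing $(I',e')$ by $(-I',-e')$ turns $\Lambda_T(\rho)$ into $\Lambda_T(-\rho)$. An even function can therefore be approximated with weights that are invariant under this reflection, and the approximant is then exactly even.

One family is available on every grid. Let $I=(-h,h]$ be the central interval and let $\Lambda=\Lambda_{(I,1,I,1)}$. Both $\Lambda$ and $\Lambda'$ are positive on $[-1,1]$, and $\Lambda(\rho)+\Lambda(-\rho)=2h^2$. For positive integers $a$ and $b$, the elementary function
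\[
f_{a,b}(\rho)=a\log\Lambda(\rho)+b\log\Lambda(-\rho)
\]
is thus, up to a constant, a binomial log-likelihood in $\Lambda(\rho)/(2h^2)$. If $\Lambda(\rho_0)=2h^2a/(a+b)$ for some $\rho_0\in(-1,1)$, we call it a \emph{pin with target $\rho_0$}. For some $\kappa>0$ and all $\rho\in[-1,1]$, it satisfies
\begin{equation}
\label{eq:pin}
f_{a,b}(\rho_0)-f_{a,b}(\rho)\geq\kappa(\rho-\rho_0)^2,\qquad
|f_{a,b}'(\rho)|\geq\kappa|\rho-\rho_0|.
\end{equation}
The possible targets are dense in $(-1,1)$ and include zero.

\subsection{Realization by Contingency Tables}

Lemma~\ref{lem:steps} lets the thresholds vary between observations, which normally requires covariates. In a table we obtain the same effect from pairs of almost perfectly correlated responses. One member of the pair acts as a covariate for the other.

Consider $d=2D$ responses arranged in $D\geq2$ blocks. Block $j$ has an ordinal response with latent variable $X_j$ and cutpoints $a_{j0}<\cdots<a_{jK}$. It also has a binary response with latent variable $W_j$ and cutpoint $b_j$. Whenever $\kappa_j=\corr(X_j,W_j)\in(-1,1)$, write
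\[
W_j=\kappa_jX_j+\sigma_jZ_j,\qquad\sigma_j=(1-\kappa_j^2)^{1/2}.
\]
The residual $Z_j$ is standard normal and independent of $X_j$. Let $P(\vartheta)$ be the correlation matrix of $(Z_1,\ldots,Z_D)$.

\begin{prop}
\label{prop:tables}
Fix a grid and a finite family $\mathcal{F}$ of elementary functions on it. Given $D\geq2$, a rational $\varepsilon\in(0,1/2]$, and $f_{jk}\in\mathcal{F}$, define
\[
F(P)=\sum_{j<k}f_{jk}(P_{jk})
\]
on the positive semidefinite $D\times D$ correlation matrices. In time polynomial in $D/\varepsilon$ one can list the observations of a table on $D$ blocks, with every category observed, for which an increasing affine transformation $G$ of $\ell$ has the following properties.
\begin{enumerate}[(a)]
\item For every $P$ there is $\vartheta_P\in\cTheta$ with $P(\vartheta_P)=P$ and $G(\vartheta_P)\geq F(P)-\varepsilon$. It lies in $\Theta$ if $P$ is positive definite.
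\item If $\vartheta\in\cTheta$ and $G(\vartheta)\geq\min F-1$, then $P=P(\vartheta)$ is defined and $G(\vartheta)\leq F(P)+\varepsilon$.
\item If in (b) the smallest eigenvalue of $P$ exceeds $\varepsilon$, then $\vartheta\in\Theta$.
\item If in (b) $\vartheta$ lies in $\Theta$ and is a critical point, then $|f_{jk}'(P_{jk})|\leq\varepsilon$ for all $j<k$.
\end{enumerate}
\end{prop}

A table in which every category is observed has overlap, because each cutpoint occurs among the structure vectors with both signs.

\begin{proof}
Let $\sigma>0$ be small and put $L=\log(1/\sigma)$. We write $\Os(x)$ for a quantity bounded in absolute value by $(DL)^Cx$. Constants denoted by $C$, and those implied by $\asymp$ and $\gtrsim$, depend only on the grid and on $\mathcal{F}$. We take $\sigma=\lceil D/\varepsilon\rceil^{-C'}$ with a large integer $C'$. All terms $\Os(\sigma^{1/8})$ below are then smaller than $\varepsilon$ and than any fixed constant we need.

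Put $t=0$ if $D=2$, and $t=\lceil2\sqrt{L}\rceil$ otherwise. Write $\phi_t=\phi(t)$. Then $\phi_t\geq\sigma^C$ and $\Phi(-t)\asymp\phi_t/(1+t)$. For $D\geq3$ we also have $\Phi(-t)\leq\sigma^2$.

\medskip\noindent\emph{Step 1: the table.}
Define $\vartheta_P$ by
\[
a_{jm}=t+\sigma g_m,\qquad b_j=t,\qquad\kappa_j=(1-\sigma^2)^{1/2},
\]
with $X\sim N_D(0,I)$ independent of $Z\sim N_D(0,P)$. Let $\pi^*=\pi(\vartheta_I)$, under which the blocks are independent.

Call block $j$ \emph{low} if $X_j\leq a_{j0}$ and $W_j\leq b_j$. Call it \emph{high} if $X_j>a_{jK}$ and $W_j>b_j$, and \emph{thin} in each of its other states. Under $\pi^*$, every thin state has probability $\asymp\sigma\phi_t$, and the high state has probability $\asymp\Phi(-t)$. A \emph{base cell} has at most two blocks that are not low, of which at most one is thin. There are $O(D^2)$ base cells, and
\begin{equation}
\label{eq:base}
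\pi_c^*\gtrsim\frac{\sigma\phi_t^2}{1+t}\quad\text{for each base cell},\qquad
\sum_{c\text{ not base}}\pi_c^*=\Os(\sigma^2\phi_t^2).
\end{equation}

For $j<k$ and a type $T=(I,e,I',e')$, the \emph{probe cell} $(j,k,T)$ is defined as follows. The variables $X_j$ and $X_k$ fall in the interior categories that correspond to $I$ and $I'$. The signs of $W_j-b_j$ and $W_k-b_k$ are $e$ and $e'$. All other blocks are low. The weight $w_c$ of this cell is the coefficient of $\log\Lambda_T$ in $f_{jk}$.

Choose $\omega\asymp\sigma^{3/2}\phi_t^2$ with $1/\omega$ an integer, and let $N$ be a large multiple of $1/\omega$. For each base cell choose a multiple $q_c$ of $1/N$ with $|q_c/\pi_c^*-1|\leq\sigma^2\phi_t^2$, and set $q_c=0$ elsewhere. The table has count $Nq_c$ in each base cell and count $N\omega w_c$ in each probe cell. One can take $N$ polynomial in $1/\sigma$. Each $\pi_c^*$ is a product of bivariate normal probabilities, which quadrature computes to the required accuracy in polynomial time. The base cells contain every category. Define
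\begin{equation}
\label{eq:G}
G=\frac1\omega\sum_{c\text{ base}}q_c\log\frac{\pi_c}{q_c}
+\sum_{c\text{ probe}}w_c\log\frac{\pi_c}{\sigma^2\phi_t^2}
=\frac{\ell}{N\omega}+\text{constant}.
\end{equation}

\medskip\noindent\emph{Step 2: the base term.}
Let $G_0$ be the first term in Equation~\ref{eq:G}. Summing the inequality $q\log(\pi/q)\leq\pi-q-(\sqrt\pi-\sqrt q)^2$ over all cells and using Equation~\ref{eq:base} gives
\begin{equation}
\label{eq:hellinger}
G_0(\vartheta)\leq\Os(\sigma^{1/2})-\frac1\omega\sum_c\bigl(\sqrt{\pi_c(\vartheta)}-\sqrt{q_c}\bigr)^2,
\qquad\vartheta\in\cTheta.
\end{equation}

Under $\vartheta_P$, call block $j$ \emph{close} if $|X_j-t|\leq\sigma L$. Outside an event of probability at most $2De^{-L^2/8}$, all $|Z_j|\leq L/2$. A block that is not close is then low or high according to the sign of $X_j-t$. If at most one block is close, the cell depends on at most one $Z_j$, whose law does not involve $P$. Two or more blocks are close with probability $\Os(\sigma^2\phi_t^2)$. Consequently
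\[
\sum_c|\pi_c(\vartheta_P)-q_c|=\Os(\sigma^2\phi_t^2).
\]
By Equation~\ref{eq:base}, $\pi_c(\vartheta_P)/q_c=1+\Os(\sigma)$ on base cells. Hence $|q_c\log(\pi_c/q_c)|\leq2|\pi_c-q_c|$ there, and
\begin{equation}
\label{eq:baselower}
G_0(\vartheta_P)=\Os(\sigma^{1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: every parameter except $P$ is nearly determined.}
Suppose that $G(\vartheta)\geq\min F-1$, and put $\eta=\sigma^{1/4}$. Since $\pi_c\leq1$, the probe term is at most $\Os(1)$. Also $\min F=\Os(1)$. The sum of squares in Equation~\ref{eq:hellinger} is therefore $\Os(\omega)$, and the same holds with $\pi^*$ in place of $q$. Merging cells does not increase Hellinger distance. Thus, for every union of cells $\mathcal{E}$,
\begin{equation}
\label{eq:relative}
\pi^*(\mathcal{E})\gtrsim\frac{\sigma\phi_t^2}{1+t}
\quad\Longrightarrow\quad
\P_\vartheta(\mathcal{E})=\pi^*(\mathcal{E})\{1+\Os(\eta)\}.
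\end{equation}
We claim that, for all $m$ and all $j\neq k$,
\begin{equation}
\label{eq:pinned}
b_j-t,\quad\frac{a_{jm}-b_j}{\sigma}-g_m,\quad\frac{\sigma_j}{\sigma}-1,\quad
\corr(X_j,X_k),\quad\corr(Z_j,X_k)\quad\text{are }\Os(\eta),
\end{equation}
and that $\kappa_j>0$. Each assertion follows by applying Equation~\ref{eq:relative} to a suitable event.

The univariate margins show that all cutpoints are $t+\Os(\eta)$. In that range the normal density is $\phi_t\{1+\Os(\eta)\}$. The interior categories of $X_j$ then give $a_{jm}-a_{j0}=\sigma\{g_m-g_0+\Os(\eta)\}$. Moreover,
\[
\Phi(a_{j0})-\Phi(b_j)=\P(X_j\leq a_{j0},W_j>b_j)-\P(X_j>a_{j0},W_j\leq b_j),
\]
and both events have reference probability $\asymp\sigma\phi_t$. Hence $a_{j0}-b_j=\sigma\{g_0+\Os(\eta)\}$.

The probability of $\mathcal{E}_j=\{X_j\leq a_{j0},W_j>b_j\}$ is decreasing in $\kappa_j$. If $\kappa_j>0$ and $\gamma=\sigma_j/\sigma\in[1/2,2]$, conditioning on $Z_j$ shows that it equals
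\[
\sigma\phi_t\{\E(g_0+\gamma Z_j)_++\Os(\eta)\}.
\]
The expectation has derivative $\phi(g_0/\gamma)\gtrsim1$ in $\gamma$. By monotonicity, Equation~\ref{eq:relative} forces $\kappa_j>0$ and $\gamma=1+\Os(\eta)$.

The probability of $\{X_j>a_{j0},X_k>a_{k0}\}$ is increasing in $\xi=\corr(X_j,X_k)$. At $\xi=0$ it agrees with its reference value up to a factor $1+\Os(\eta)$. For $|\xi|\leq1/(2+2t^2)$, its derivative is $\phi_2(a_{j0},a_{k0};\xi)\gtrsim\phi_t^2$. Hence $\xi=\Os(\eta)$.

Finally, let $\chi=\corr(Z_j,X_k)$, so that $\corr(W_j,X_k)=\kappa_j\xi+\sigma_j\chi=\Os(\eta)$. Consider the probability of $\mathcal{E}_j\cap\{X_k>a_{k0}\}$ as a function of $\chi$, with the other parameters of $(X_j,W_j,X_k)$ fixed. At $\chi=0$, the residual $Z_j$ is independent of $(X_j,X_k)$, and the probability agrees with its reference value up to a factor $1+\Os(\eta)$. By Equation~\ref{eq:plackett}, its derivative is the nonnegative quantity
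\[
\sigma_j\,\phi_2(b_j,a_{k0};\kappa_j\xi+\sigma_j\chi)\,
\P(X_j\leq a_{j0}\mid W_j=b_j,\ X_k=a_{k0}).
\]
The conditional event is $Z_j\geq-g_0+\Os(\eta)$. For $|\chi|\leq1/(2+2t^2)$, the conditional law of $Z_j$ has bounded mean and variance at least $1/2$. The derivative is then $\gtrsim\sigma\phi_t^2$. Hence $\chi=\Os(\eta)$, which completes the proof of Equation~\ref{eq:pinned}.

It follows that the covariance matrix of $(X,Z)$ differs from $\operatorname{diag}(I,P)$ by $\Os(\eta)$ in operator norm. Since $(X,W)$ is an invertible linear image of $(X,Z)$, this proves (c).

\medskip\noindent\emph{Step 4: the probe term.}
Let $\vartheta$ satisfy Equation~\ref{eq:pinned}, as every $\vartheta_P$ does. Condition on $X_j=b_j+\sigma u$ and $X_k=b_k+\sigma v$ with bounded $u$ and $v$. The density at this point is $\phi_t^2\{1+\Os(\eta)\}$. The conditioning changes the mean and covariance of $(Z_j,Z_k)$ by $\Os(\eta)$, and $W_j>b_j$ is equivalent to $Z_j>-u+\Os(\eta)$. The same holds for block $k$.

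If there are other blocks, their latent variables have conditional mean $\Os(\eta)$ and variance at most one. All of them are therefore low with conditional probability $1-\Os(\sigma^2)$. Since $\phi_2\leq(1-\rho^2)^{-1/2}$, bivariate normal probabilities are H\"older continuous of order $1/2$ in the correlation. Integrating over $(u,v)$ gives
\begin{equation}
\label{eq:probe}
\pi_{(j,k,T)}(\vartheta)=\sigma^2\phi_t^2\{\Lambda_T(P_{jk})+\Os(\sigma^{1/8})\}.
\end{equation}
The functions $\Lambda_T$ in use are bounded away from zero, so the probe term equals $F(P)+\Os(\sigma^{1/8})$. Equation~\ref{eq:baselower} now gives (a), and Equation~\ref{eq:hellinger} gives (b).

\medskip\noindent\emph{Step 5: the score.}
Let $\vartheta\in\Theta$ be as in (b), and differentiate with respect to $\varrho=\corr(W_j,W_k)$, which is $\Os(\eta)$. For each cell, Equation~\ref{eq:plackett} has one term. Its density factor is $\phi_t^2\{1+\Os(\eta)\}$, and it conditions on $(W_j,W_k)=(b_j,b_k)$. The conditional probabilities sum to four over all cells. By Equation~\ref{eq:relative}, $q_c/\pi_c\leq2$ on base cells. Hence $\partial G_0/\partial\varrho=O(\phi_t^2/\omega)=O(\sigma^{-3/2})$.

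This conditioning again changes the mean and covariance of $(Z_j,Z_k)$ by $\Os(\eta)$, and it leaves all other blocks low with probability $1-\Os(\sigma^2)$. Also $X_j=(b_j-\sigma_jZ_j)/\kappa_j$. Thus $X_j$ lies in the category of $I$ exactly when $-Z_j\in I$, up to a shift of the endpoints by $\Os(\eta)$. Equation~\ref{eq:Lambda} gives
\[
\frac{\partial\pi_{(j,k,T)}}{\partial\varrho}=\phi_t^2\{\Lambda_T'(P_{jk})+\Os(\sigma^{1/8})\}.
\]
A probe cell of another pair requires a third block not to be low, so its derivative is $\Os(\sigma^2\phi_t^2)$. Together with Equation~\ref{eq:probe}, these estimates yield
\[
\sigma^2\,\frac{\partial G}{\partial\varrho}=f_{jk}'(P_{jk})+\Os(\sigma^{1/8}),
\]
which proves (d).
\end{proof}

The construction works because information arrives on separate scales. The parameters other than $P$ affect cells with one thin block, whose probabilities carry one factor $\sigma$. The matrix $P$ is visible only through two thin blocks, at order $\sigma^2$. Probe counts of order $\sigma^{3/2}$ are too small to disturb the former and large enough to control the latter.

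\begin{corollary}
\label{cor:counts}
There are two four-way tables with the same observed cells, both with overlap, of which exactly one has an MLE.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:tables} with $D=2$, $f_{12}=f_{a,b}$, and small $\varepsilon$. The observed cells do not depend on $a$ and $b$. For $a=b$, parts (a) and (b) place every maximizer on $\cTheta$ near $P_{12}=0$, and (c) makes it an MLE. For large $a/b$, the derivative $f_{a,b}'$ is positive on $[-1,1]$, and (d) excludes an MLE.
\end{proof}

No condition on the set of structure vectors, or on the set of observed cells, can therefore characterize existence.

\section{Profile Likelihoods and Nonuniqueness}
\label{sec:uniqueness}

For a function $\psi:\Theta\to(-1,1)$, let $\ell_\psi(\rho)=\sup\{\ell(\vartheta):\vartheta\in\Theta,\ \psi(\vartheta)=\rho\}$ be its profile log-likelihood.

\begin{theorem}
\label{thm:universal}
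Consider either four-way tables with $\psi=P_{12}$, or bivariate binary probit regressions with one covariate per response and $\psi=R_{12}$. In each setting the following hold.
\begin{enumerate}[(a)]
\item For every continuous $F:[-1,1]\to\R$ and every $\varepsilon>0$, there are a sample with overlap and constants $A>0$ and $B$ such that
\[
|A\,\ell_\psi(\rho)+B-F(\rho)|\leq\varepsilon,\qquad-1<\rho<1.
\]
\item For every $k$, there is a sample whose MLE exists and is not unique, and whose likelihood has at least $k$ local maximizers, lying in different connected components of one superlevel set.
\end{enumerate}
For tables, the number of categories may depend on $F$ and $\varepsilon$, or on $k$.
\end{theorem}

\begin{proof}
For tables, approximate $F$ by an affine transformation of an elementary function. Part (a) then follows from Proposition~\ref{prop:tables}(a) and (b) with $D=2$ and a sufficiently small tolerance.

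For regressions, code the outcomes as $\pm1$ and put $\theta^*=\Phi^{-1}(3/4)$. Let $\beta^*$ have zero cutpoints and both slopes equal to $\theta^*$. For each entry of the list in Lemma~\ref{lem:steps}, include one observation with covariates $(u,v)/\theta^*$ and outcomes $(e,e')$. These observations contribute a function $\ell_1(\beta,\rho)\leq0$. It is continuous at $\beta^*$ uniformly in $\rho\in[-1,1]$, and $\ell_1(\beta^*,\cdot)$ is the sum in the lemma.

For each response, take four observations at covariate $1$, of which three are positive, and four at covariate $-1$, of which one is positive. Pair each of these eight with both $(M,+1)$ and $(-M,-1)$ as the covariate and outcome of the other response. Include $N$ copies of the resulting $32$ observations.

Dropping the response with covariate $\pm M$ bounds their log-likelihood above by $N\ell_0(\beta)$. Here $\ell_0$ is a sum of two univariate probit log-likelihoods, and it is strictly concave with maximizer $\beta^*$. At $\beta^*$, the bound is attained in the limit $M\to\infty$, uniformly in $\rho$. Taking first $N$ and then $M$ large makes $\sup_\beta\ell(\beta,\rho)-N\ell_0(\beta^*)$ uniformly close to $\ell_1(\beta^*,\rho)$ on $[-1,1]$. Both outcomes of each response occur at both covariate values $\pm1$, so overlap holds. This proves (a).

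For (b), choose $k$ disjoint closed intervals in $(1/4,3/4)$. Let $F$ be even and continuous, with maximum one on each interval, and zero outside the intervals and their reflections. Carry out the constructions above with $\varepsilon=1/8$, using a tolerance below $1/4$ in Proposition~\ref{prop:tables}. The set
\[
\mathcal{K}=\{\vartheta\in\cTheta:A\,\ell(\vartheta)+B\geq1/2\}
\]
is compact by Lemma~\ref{lem:compact}. The upper bounds in both constructions hold on $\cTheta$, so $F(\psi)>0$ on $\mathcal{K}$. Hence $|\psi|<3/4$ there and $\mathcal{K}\subset\Theta$, where for tables we use Proposition~\ref{prop:tables}(c). The value of $\psi$ splits $\mathcal{K}$ into $2k$ nonempty compact pieces. Each contains a local maximizer, and an MLE exists and has $\psi\neq0$.

Because $F$ is even, the sample can be made exactly symmetric. For tables, $t=0$, and we choose the weights $w_T$ and the numbers $q_c$ invariant under reversing both responses of the second block. For regressions, we make the list invariant under changing the signs of the second covariate and the second outcome. In both cases the symmetry preserves the likelihood and maps $\psi$ to $-\psi$. It carries an MLE to a different MLE.
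\end{proof}

For each fixed positive definite $R$, these likelihoods are strictly concave in $\beta$ by \citet[Theorem~4]{SHR2026a}. Theorem~\ref{thm:universal} shows that this partial concavity does not limit the shape of the profile. It also shows that several global maxima can occur with neither covariates nor missing values.

\section{The Complexity of Detection}
\label{sec:hardness}

\begin{theorem}
\label{thm:hard}
There is a constant $m_0$ for which the following problem is both NP-hard and coNP-hard under polynomial-time many-one reductions. The input is a list of ordinal response vectors of arbitrary common length, without covariates, with at most $m_0$ categories per response and with every category observed. The question is whether the multivariate probit MLE exists.
\end{theorem}

\begin{proof}
We encode a Boolean formula by a weighted graph, the graph by a family of correlation matrices, and the matrices by a table. The first step is the standard reduction to graph balancing; see \citet{EKS2014}.

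\medskip\noindent\emph{Step 1: from formulas to graphs.}
Let $\Psi$ be a formula in conjunctive normal form. Add the negation of a new variable $z$ to every clause. Split long clauses, and replace each variable by copies linked through a cycle of implications \citep{Tovey1984}. This gives a formula $\Psi'$ with at most three literals per clause and at most two occurrences per literal. Writing $z$ for one of its copies, $\Psi'$ is always satisfiable with $z$ false. It is satisfiable with $z$ true exactly when $\Psi$ is satisfiable. Append a \emph{test clause}, which is either $(z)$ or $(\neg z)$.

Form a graph with a node for each literal and each clause. Join complementary literals by an edge of weight three. Join each clause to each of its literals by an edge of weight one. A literal has capacity three, and a clause has capacity one less than its length. An \emph{orientation} assigns each edge to one endpoint. It is \emph{valid} at a node if the weight assigned to that node is at most its capacity.

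Declare a literal false if it receives its edge of weight three. A false literal can accept no other edge, while a true literal can accept all of its clause edges. Each clause must pass on at least one edge. A truth assignment therefore extends to an orientation that is valid at all literals and at a given set of clauses exactly when it satisfies those clauses.

\medskip\noindent\emph{Step 2: from graphs to matrices.}
Use one coordinate for each node $v$ and two coordinates $E_1,E_2$ for each edge $E$. Let $D$ be their number. Write $w_E$ for the weight of $E$, $c_v$ for the capacity of $v$, and $\bar w_v$ for the total weight incident to $v$. Put
\[
n_v=\tfrac23\bar w_v+\tfrac43\bigl(c_v+\tfrac12\bigr),\qquad
\gamma_{Ev}=(w_E/n_v)^{1/2}.
\]
Label the endpoints of each edge $v_+$ and $v_-$. For an orientation $o$, define a symmetric matrix $P^o$ with unit diagonal as follows. Its \emph{edge entry} $P^o_{E_1E_2}$ is $-1/2$ if $E$ is assigned to $v_+$, and $1/2$ otherwise. Further,
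\[
P^o_{v_\pm E_1}=\gamma_{Ev_\pm}/\sqrt2,\qquad
P^o_{v_\pm E_2}=\pm\gamma_{Ev_\pm}/\sqrt2.
\]
These values lie in $(-1,1)$ and do not depend on $o$. All other off-diagonal entries are zero.

Replace the coordinate vectors of $E_1$ and $E_2$ by their normalized sum and difference. Associate the sum with $v_+$ and the difference with $v_-$. In this basis $P^o$ is block diagonal, with one block for each node. In the block of $v$, the vector from an incident edge $E$ has diagonal entry $1/2$ if $E$ is assigned to $v$, and $3/2$ otherwise. Its only nonzero off-diagonal entry is $\gamma_{Ev}$, in the row of $v$. If $l_v$ is the weight assigned to $v$, the Schur complement at $v$ is
\[
1-\frac{\frac23\bar w_v+\frac43l_v}{n_v}=\frac{4}{3n_v}\bigl(c_v+\tfrac12-l_v\bigr).
\]
Only finitely many different blocks can occur. There is thus an absolute constant $\mu\in(0,1/2)$ such that the smallest eigenvalue of a block is at least $\mu$ if $o$ is valid at its node, and at most $-\mu$ otherwise.

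The node of the test clause has two nonzero off-diagonal entries, which we call the \emph{test entries}. Setting them to zero, or deleting the coordinate of that node, removes its constraint and leaves all other blocks unchanged.

\medskip\noindent\emph{Step 3: the objective.}
Fix a small $\delta>0$. By Lemma~\ref{lem:steps}, there is an even elementary function $f_0$ whose maximizers all lie at distance less than $\delta$ from $\pm1/2$. Fix its grid. Attach $f_0$ to each edge entry. Attach to every other entry a pin whose target is within $\delta$ of the value prescribed in Step 2, and is exactly zero when that value is zero. Finitely many pins suffice for all formulas.

Say that a symmetric matrix $P$ with unit diagonal \emph{encodes} $o$ if its edge entries are within $\delta$ of those of $P^o$, and its pinned entries other than the test entries have total Euclidean distance at most $\delta$ from their targets. It \emph{fully encodes} $o$ if the test entries are also within $\delta$ of their targets. The rows of $P^o$ have a bounded number of nonzero entries. We can therefore fix $\delta$, independently of the formula, so that full encoding implies $\|P-P^o\|\leq\mu/2$ in operator norm. Encoding gives the same bound after deletion of the test coordinate.

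Let $K_0$ be the sum of the oscillations of the two test pins on $[-1,1]$. Consider the edge entry of the variable $z$, and add to its function a \emph{preference term} $A_1\log\Lambda(\pm\rho)$, with the sign that favors $z$ true. Choose the integer $A_1$ so that this term gains more than $K_0+1$ whenever the entry moves from the $\delta$-neighborhood for $z$ false to the one for $z$ true. Let $K_1$ be its oscillation on $[-1,1]$.

Multiply $f_0$ and all pins other than the test pins by an integer $A_2$, and call these the \emph{heavy terms}. The \emph{deficit} of a term is its maximum on $[-1,1]$ minus its value. By the choice of $f_0$ and Equation~\ref{eq:pin}, we can fix $A_2$ so that a total heavy deficit of at most $K_0+K_1+1$ forces $P$ to encode an orientation.

Let $F$ be the sum of all terms. None of the constants depends on the formula, so the summands come from a fixed finite family on a fixed grid. Apply Proposition~\ref{prop:tables} with a fixed $\varepsilon<\mu/2$. By Equation~\ref{eq:pin}, we can take $\varepsilon$ so small that a test entry is within $\delta$ of its target whenever its pin has deficit at most $2\varepsilon$, or derivative at most $\varepsilon$ in absolute value. This produces in polynomial time a table with at most $m_0=K+2$ categories per response.

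\medskip\noindent\emph{Step 4: the maximizers.}
Let $\widehat\vartheta$ be any maximizer of the likelihood on $\cTheta$, and put $\widehat P=P(\widehat\vartheta)$. Proposition~\ref{prop:tables}(a) and (b) give
\begin{equation}
\label{eq:near}
F(\widehat P)\geq\max F-2\varepsilon.
\end{equation}

Every satisfying assignment of $\Psi'$ supplies a comparison matrix. Take a corresponding orientation, set the test entries to zero, and put all other pinned entries at their targets. Put every edge entry at a maximizer of $f_0$ of the required sign, which is possible because $f_0$ is even. By Step 2 this matrix is positive definite, and its heavy deficit is zero.

Since $\Psi'$ is satisfiable, Equation~\ref{eq:near} bounds the heavy deficit of $\widehat P$ by $K_0+K_1+2\varepsilon$. Hence $\widehat P$ encodes an orientation $\widehat o$. As $\widehat P$ is positive semidefinite, $\widehat o$ is valid at every node except possibly the test clause. Its truth assignment therefore satisfies $\Psi'$.

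If $\Psi$ is unsatisfiable, $z$ is false under $\widehat o$. If $\Psi$ is satisfiable, $z$ is true under $\widehat o$. Otherwise a comparison matrix with $z$ true would gain more than $K_0+1$ from the preference term and lose at most $K_0$ from the test pins, contradicting Equation~\ref{eq:near}. In particular, all maximizers give $z$ the same value.

Suppose that this value violates the test clause. If $\widehat\vartheta$ were in $\Theta$, it would be a critical point. Proposition~\ref{prop:tables}(d) would then make $\widehat P$ fully encode $\widehat o$. Thus $\widehat o$ would be valid at the test clause too, which is impossible. No maximizer lies in $\Theta$, and the MLE does not exist.

Suppose instead that this value satisfies the test clause. Some orientation with the same value of $z$ is then valid at all nodes. Form a matrix that fully encodes it, keeping the edge entry of $z$ as in $\widehat P$ and maximizing the function of every other entry. This matrix is positive definite. By Equation~\ref{eq:near}, the test pins have deficit at most $2\varepsilon$ at $\widehat P$. Hence $\widehat P$ fully encodes $\widehat o$, which must be valid at all nodes. The smallest eigenvalue of $\widehat P$ is then at least $\mu/2>\varepsilon$, and Proposition~\ref{prop:tables}(c) shows that $\widehat\vartheta$ is an MLE.

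With the test clause $(z)$, the MLE thus exists exactly when $\Psi$ is satisfiable. With the test clause $(\neg z)$, it exists exactly when $\Psi$ is unsatisfiable.
\end{proof}

Every table in the reduction has overlap, so its cutpoints have a unique MLE for each fixed positive definite correlation matrix. The difficulty arises entirely from estimating the dependence. The two halves of the theorem also exclude different diagnostics. If existence always had a polynomial-size certificate that could be checked in polynomial time, coNP-hardness would give $\mathrm{NP}=\mathrm{coNP}$. NP-hardness gives the same conclusion for certificates of nonexistence.

\section{Conclusion}

For a known latent distribution, overlap does three jobs. It decides existence for the sample, guarantees existence under further sampling, and leads to uniqueness. With an unrestricted probit correlation matrix, only the second has a comparable geometric characterization, namely overlap together with the absence of transversals. Existence for a given sample is computationally intractable unless $\mathrm{P}=\mathrm{NP}$, and uniqueness can fail for completely observed tables.

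For a moderate number of responses, software can add the vertex programs of Lemma~\ref{lem:vertex} to the usual overlap check. If overlap holds and all of these programs are infeasible, an MLE exists. A feasible program identifies a signed combination of latent responses along which the fit may degenerate, although it does not prove that this happens. The negative results are worst-case statements. Our tables use large counts and nearly duplicated responses, and they do not measure how often these difficulties arise in practice.

The constructions leave uniqueness undecided for two-way and three-way tables. They also leave both uniqueness and complexity undecided for tables in which every response is binary. The two-way case, which concerns the ordinary polychoric correlation, is the most immediate of these questions.

\end{document}
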